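# Conformal classification with noisy label vectors: a coding theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much larger conformal prediction sets must be when the label is a vector of $L$ attributes, each contaminated independently in the calibration sample. Noise-adaptive conformal methods rely on the inverse of the contamination matrix, whose norm can then be exponential in $L$. We give a method with finite-sample coverage that avoids this inverse. Wherever clean labels would yield a set of size $e^{LR}$, it yields a set of size at most $e^{L\Phi(R)+o(L)}$, for an explicit function $\Phi$. No valid method has a smaller worst-case exponent, even with a perfect classifier and any subexponential number of noisy labels. In particular, informative sets can be guaranteed when $R$ is below the symmetric capacity of the contamination channel, but not when it is above. We also find the optimal exponent when a flip rate is only known to lie in an interval. Finally, for an accurate point classifier and $n$ noisy labels, we show that the optimal Hamming radius has order $\sqrt L/(\log n)^{3/2}$.

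## 1 Introduction

### 1.1 Background and motivation

Conformal inference [1] turns any classifier into prediction sets with guaranteed coverage, provided that the calibration labels are correct. Sesia, Wang and Tong [2] extended it to labels contaminated according to a known $K\times K$ matrix $M$. Their method estimates the effect of the noise through $V=M^{-1}$. It pays a finite-sample correction that includes a multiple of $\sum_{l\ne k}|V_{kl}|/\sqrt{n_*}$, where $n_*$ is the size of the rarest class. If randomized response is applied to the label as a whole, this sum stays bounded for balanced classes however large $K$ is.

Often, however, $K$ is large because the label has many parts, such as the tags of an image or the symbols of a transcript. Annotators then make errors, or skip items, one part at a time. Suppose the label consists of $L$ bits, each flipped with probability $\epsilon<1/2$. For balanced classes,

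$$\sum_{l\neq k}|V_{kl}|=\frac{1-(1-\epsilon)^L}{(1-2\epsilon)^L}.$$

The correction is therefore small only for exponentially large calibration samples. By contrast, about $1/\alpha$ clean labels suffice to calibrate at level $1-\alpha$, for any $L$.

This raises the question studied here: *if the contamination is known but the sample is too small to invert it, how large must valid prediction sets be?*

### 1.2 Preview of the contributions and paper outline

The answer is given by a *size inflation function* $\Phi$, defined in Section 2. Section 3.1 presents a valid method that, for any classifier, turns clean-label sets of size $e^{LR}$ into sets of size at most about $e^{L\Phi(R)}$. Section 3.2 proves that no valid method can guarantee less. Both bounds are non-asymptotic.

The table previews the result for bits flipped with probability 5%. Each entry is $L^{-1}\log_2$ of a set size, in the limit of large $L$.

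| Clean calibration labels | 0 | 0.10 | 0.30 | 0.50 | 0.72 |
|---|---|---|---|---|---|
| Noisy labels, optimal guarantee | 0 | 0.19 | 0.47 | 0.73 | 1 |

The last column lies just above the channel capacity, which is 0.714 bits. There, clean labels would exclude all but an exponentially small fraction of the label space. With noisy labels, every valid method can be forced to do essentially no better than ignoring the data.

Section 3.3 treats a flip rate that is known only approximately. Section 4 gives finer results for two special kinds of classifiers, and Section 5 discusses what remains open. All proofs are in the Appendix.

### 1.3 Related work

Einbinder et al. [3] give conditions under which standard conformal sets remain conservative under label noise. The adaptive methods of [2] and of later papers [4, 5, 6] invert the contamination matrix. Penso et al. [6] obtain a correction independent of $K$ for uniform noise, and observe that the available corrections are ineffective for general noise matrices with many classes. Our lower bound shows that this difficulty can be intrinsic. Cauchois et al. [7] calibrate the minimum of a score over the labels compatible with a partial annotation. We borrow this device, although their goal is to cover some compatible label and ours is to cover the true one.

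For clean labels, set size has been related to conditional entropy by Correia et al. [8] and Behboodi et al. [9]. Their lower bounds express uncertainty about the label given the features. Ours expresses a further cost: noisy data may be unable to confirm that a correct classifier is correct.

Our main tools come from information theory. Functions like $\Phi$ were studied by Wyner and Ziv [10] and Witsenhausen and Wyner [11]. Lemma A2 is an image-size bound of the type in [12, 13], proved by the change-of-measure technique used in [14]. Lemma A3 is the soft-covering lemma [15, 16, 17]. We prove both in the uniform form that we need. The weights in (3) appear in Muroga's computation of capacity [18]. To our knowledge, the calibration method and the resulting characterization of set size are new.

Section 4.2 is closest to noisy population recovery. Estimating the probability of one binary vector to constant accuracy takes $\exp(\Theta(L^{1/3}))$ samples [19, 20], and that threshold is the endpoint of our radius formula. Our lower bound there uses a variant of Špalek's dual polynomial [21].

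## 2 Preliminaries

### 2.1 Problem statement

Let $\mathcal Y$ and $\mathcal Z$ be finite alphabets, with $q=|\mathcal Y|\ge2$. Consider i.i.d. triples $(X_i,Y_i,\tilde Y_i)$, for $i\in[n+1]$, with features $X_i$, clean label $Y_i\in\mathcal Y^L$ and noisy label $\tilde Y_i\in\mathcal Z^L$. There are $K=q^L$ classes.

**Assumption 1.** For a known channel $W$ whose distributions $W(\cdot\mid a)$, $a\in\mathcal Y$, are linearly independent,

$$\mathbb P[\tilde Y=z\mid X,Y=y]=T(z\mid y):=\prod_{j=1}^L W(z_j\mid y_j).$$

Linear independence plays the role of the invertibility assumed in [2]. Our two running examples are:

- *Flips:* each bit is reversed with probability $\epsilon\in(0,1/2)$.
- *Erasures:* each attribute is recorded with probability $\rho\in(0,1)$ and is otherwise missing.

A *method* is any rule, possibly randomized, that maps $(X_i,\tilde Y_i)_{i\in[n]}$ and $X_{n+1}$ to a set $\hat C(X_{n+1})\subseteq\mathcal Y^L$. It is *valid* if

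$$\mathbb P[Y_{n+1}\in\hat C(X_{n+1})]\ge1-\alpha\quad\text{for every distribution of }(X,Y). \tag{1}$$

We study marginal coverage because most classes are never observed when $n\ll K$.

### 2.2 Relevant technical background

Let $s(x,y)$ be a real-valued conformity score, trained on independent data and treated as fixed. Let $\tau^{\rm cl}_\alpha$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest of the values $s(X_i,Y_i)$, $i\in[n]$. An order statistic of rank above $n$ is taken to be $+\infty$. Our benchmark is the standard conformal set that clean labels would produce:

$$C^{\rm cl}_\alpha(x)=\{y:s(x,y)\le\tau^{\rm cl}_\alpha\}.$$

Its validity follows from a standard fact [1]. The last of $n+1$ exchangeable scores exceeds the $\lceil(n+1)(1-\alpha)\rceil$-th smallest of the others with probability at most $\alpha$.

From now on, logarithms are natural. For a distribution $p$ on $\mathcal Y$, let $H(p)$ be its entropy, $pW$ the output distribution, and

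$$I(p)=H(pW)-\sum_a p(a)H(W(\cdot\mid a))$$

the mutual information. The *symmetric capacity* $I_*$ is the value of $I$ at the uniform distribution. It equals the Shannon capacity in both running examples. We write $h$ for the binary entropy function and $a*b=a(1-b)+b(1-a)$.

### 2.3 The size inflation function

**Definition 1.** For $R\ge0$, let

$$\Phi(R)=\max\Big\{\sum_k w_kH(p_k):\ \sum_k w_kI(p_k)\le R\Big\}, \tag{2}$$

where the maximum is over finite probability vectors $w$ and distributions $p_k$ on $\mathcal Y$.

Thus $\Phi(R)$ is the largest entropy per attribute that labels can have while transmitting at most $R$ nats per attribute through the noise.

**Proposition 1.** *The function $\Phi$ is continuous, concave and nondecreasing, with $\Phi(0)=0$. It equals $\log q$ exactly when $R\ge I_*$, and $\Phi(R)\ge (R/I_*)\log q$ for $R\le I_*$. For erasures, $\Phi(R)=\min\{R/\rho,\log q\}$. For flips, $\Phi(R)=\Phi_\epsilon(R):=h(p)$, where $p\in[0,1/2]$ solves*

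$$h(p*\epsilon)=\min\{R+h(\epsilon),\log2\}.$$

If any two symbols can be confused, then $I_*<\log q$, so $\Phi(R)>R$ for all $0<R<\log q$.

## 3 General methodology

### 3.1 Calibration under a known contamination model

#### 3.1.1 The calibration algorithm

The idea is to construct a set that covers the noisy label, and then keep the clean labels that have a non-negligible chance of landing in it.

First, we specify which noisy labels are plausible for a given clean label. Choose positive weights $\nu(b)$, $b\in\mathcal Z$, such that

$$\sum_b W(b\mid a)\log\frac{W(b\mid a)}{\nu(b)}=0\quad\text{for all }a\in\mathcal Y. \tag{3}$$

These are $q$ linear equations in $\log\nu$, and Assumption 1 ensures that they have a solution. Put $\nu(z)=\prod_j\nu(z_j)$ and $\nu(A)=\sum_{z\in A}\nu(z)$. Given $\gamma\in(0,1)$, define

$$N(y)=\{z:T(z\mid y)\ge e^{-t}\nu(z)\}, \tag{4}$$

where $t\ge0$ is the smallest number for which $T(N(y)\mid y)\ge1-\gamma$ for every $y$.

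For flips, $\nu(b)=e^{-h(\epsilon)}$ and $N(y)$ is a Hamming ball of radius about $\epsilon L$. For erasures, one can give weight $1-\rho$ to the missing symbol and $\rho$ to the others. Then $N(y)$ consists of all partial records of $y$.

> **Algorithm 1: Conformal classification with noisy label vectors**
>
> **Input:** data $(X_i,\tilde Y_i)_{i\in[n]}$, score $s$, channel $W$, and $\alpha,\gamma\in(0,1)$.
>
> 1. Define $\tilde s(x,z)=\min\{s(x,y):z\in N(y)\}$, with $\min\emptyset=+\infty$.
> 2. Set $\alpha'=(1-\gamma)\alpha$. Let $\hat\tau$ be the $\lceil(n+1)(1-\alpha')\rceil$-th smallest of the values $\tilde s(X_i,\tilde Y_i)$.
> 3. Define $A(x)=\{z:\tilde s(x,z)\le\hat\tau\}$.
>
> **Output:** $\hat C(x)=\{y:T(A(x)\mid y)>\gamma\}$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 is valid for all $n$, $L$ and $\gamma$. This remains true if $\tilde s$ is replaced by any other fixed score.*

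#### 3.1.2 A size upper bound

The particular score in Step 1 is what controls the size of the output.

**Theorem 2.** *Under Assumption 1, there is a constant $c$, depending only on $W$, such that the following holds. Suppose $\kappa:=\log(1/\gamma)\le L$. With probability at least $1-n\gamma$, simultaneously for all $x$ and all $R\ge0$,*

$$|C^{\rm cl}_{\alpha'}(x)|\le e^{LR}\quad\Longrightarrow\quad\log|\hat C(x)|\le L\,\Phi\big(R+c\sqrt{\kappa/L}\big)+\kappa .$$

No assumption is made about the classifier or the distribution of $(X,Y)$. The comparison holds at each $x$, so the method keeps the benchmark's ability to return smaller sets on easier inputs.

For example, take $n\ge2$ and $\gamma=n^{-2}$. The ranks defining $C^{\rm cl}_{\alpha'}$ and $C^{\rm cl}_\alpha$ then differ by at most one. If $\log n=o(L)$, the bound is $L\Phi(R)+o(L)$, and it holds with probability at least $1-1/n$. The sample size need not grow with $L$.

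### 3.2 A matching lower bound for all valid methods

Algorithm 1 makes no attempt to estimate the clean coverage, so one might expect a more refined method to do better. The next result rules this out in the worst case.

**Theorem 3.** *Under Assumption 1, there is a constant $c$, depending only on $W$, such that the following holds. Let $\eta\in(0,1)$, and suppose that*

$$\kappa:=\log(4n/\eta)\le L,\qquad R':=R-c\sqrt{\kappa/L}\ge0 .$$

*Then there is a distribution $\pi$, supported on at most $e^{LR}$ labels, such that every valid method satisfies*

$$\mathbb P\Big[\log|\hat C(X_{n+1})|\ge L\,\Phi(R')-c\sqrt{\kappa L}\Big]\ge1-\alpha-\eta$$

*when $Y\sim\pi$ independently of $X$. If $R'\ge I_*$, then also $\mathbb E|\hat C(X_{n+1})|\ge(1-\alpha-\eta)K$.*

The method may depend on $\pi$, so it may use the perfect classifier. With the score $1-\pi(y)$ and $n+1\ge1/\alpha$, the clean benchmark lies inside the support of $\pi$ and has at most $e^{LR}$ elements. The difficulty is that a far more diffuse distribution produces almost the same noisy data, and a valid method must cover that distribution too.

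Together, Theorems 2 and 3 show that **$\Phi(R)$ is the optimal worst-case size exponent for every subexponential sample size and every fixed $\alpha\in(0,1)$**. Three consequences follow.

**A threshold at capacity.** If $R<I_*$, Algorithm 1 keeps an exponentially small fraction of the labels. If $R>I_*$, there is $c'>0$ such that, with $n\le e^{c'L}$, every valid method can be forced to have expected size at least $(1-\alpha-o(1))K$. Returning all labels with probability $1-\alpha$, and none otherwise, does as well.

**Missing attributes cost a power, and wrong attributes cost more.** Under erasures, a set of size $S=e^{LR}$ becomes one of size about $\min\{S^{1/\rho},K\}$. Under flips, expanding the formula in Proposition 1 gives

$$\Phi_\epsilon(R)\sim\frac{R\log(1/R)}{(1-2\epsilon)\log\{(1-\epsilon)/\epsilon\}}\qquad\text{as }R\to0,$$

so no fixed power of $S$ is achievable.

**Repeated annotation can be worth more than new data.** Several independent annotations of one item form another channel satisfying Assumption 1. For 5% flips, a second annotation raises the capacity from 0.71 to 0.88 bits. At rates in between, a small sample annotated twice guarantees informative sets, whereas no subexponential sample annotated once does.

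### 3.3 Calibration under a bounded contamination model

As in [2], the noise may be known only within bounds. Consider flips with unknown $\epsilon\in[\epsilon_0,\epsilon_1]\subset(0,1/2)$, and write $T_\epsilon$ for the corresponding channel. We modify Algorithm 1 in two places. The set $N(y)$ becomes the Hamming ball of radius $\epsilon_1L+\sqrt{L\log(1/\gamma)/2}$ around $y$, and the output becomes

$$\hat C(x)=\Big\{y:\max_{\epsilon\in[\epsilon_0,\epsilon_1]}T_\epsilon(A(x)\mid y)>\gamma\Big\}.$$

**Theorem 4.** *Fix $R>0$ and define $\Psi(R)=\Phi_{\epsilon_0}\big(R+h(\epsilon_1)-h(\epsilon_0)\big)$. Let $L\to\infty$ with $n\ge2$, $\log n=o(L)$ and $\gamma=n^{-2}$.*

*(i) For every $\epsilon\in[\epsilon_0,\epsilon_1]$, the modified algorithm is valid. With probability at least $1-1/n$, it satisfies $\log|\hat C(x)|\le L\Psi(R)+o(L)$ for all $x$ with $|C^{\rm cl}_{\alpha'}(x)|\le e^{LR}$.*

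*(ii) There are distributions $\pi$, supported on at most $e^{LR}$ labels, with the following property. If $Y\sim\pi$ independently of $X$ and $\epsilon=\epsilon_1$, every method that is valid throughout $[\epsilon_0,\epsilon_1]$ has $\log|\hat C(X_{n+1})|\ge L\Psi(R)-o(L)$ with probability at least $1-\alpha-1/n$.*

Uncertainty about the noise thus acts as an extra $h(\epsilon_1)-h(\epsilon_0)$ nats per attribute in the clean set. As $\epsilon_0\to0$, the exponent tends to $\min\{R+h(\epsilon_1),\log2\}$, which is the size bound for the intermediate set $A(x)$. Any worst-case gain over covering the noisy label therefore requires a positive lower bound on the noise.

## 4 Finer results for special classifiers

### 4.1 Additive scores

Theorem 3 concerns the worst classifier, and the classifier in its proof exploits strong dependence among the attributes. Scores that treat the attributes separately can be calibrated more cheaply.

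**Proposition 2.** *Under Assumption 1, suppose $s(x,y)=\sum_js_j(x,y_j)$ with $|s_j|\le1$. There is a score $\tilde s$ with which Algorithm 1 is valid and, with probability at least $1-n\gamma$, satisfies*

$$\hat C(x)\subseteq\big\{y:s(x,y)\le\tau^{\rm cl}_{\alpha'}+c\sqrt{L\log(1/\gamma)}\big\}\quad\text{for all }x,$$

*where $c$ depends only on $W$.*

### 4.2 Accurate point classifiers

The simplest additive score is the Hamming distance $d(y,f(x))$ from a point prediction $f(x)$. If $f$ is exactly right with probability at least $1-\alpha/2$, the clean benchmark is a singleton with probability tending to one as $n$ grows. Since $\Phi(0)=0$, the cost of noise in this case is of lower order than the exponents in Section 3. The next result identifies it, including its dependence on $n$.

**Theorem 5.** *Consider flips with known $\epsilon$, and fix $\alpha,\eta\in(0,1)$. There are $c_1,c_2>0$ and $n_0$, depending only on $\epsilon,\alpha,\eta$, such that the following holds for all $L$, all $n\ge n_0$ and every $f$. Put*

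$$r_n=\frac{\sqrt L}{(\log n)^{3/2}}.$$

*(i) Some valid method outputs $\{y:d(y,f(x))<c_2r_n\}$ with probability at least $1-\eta$ whenever $\mathbb P[Y=f(X)]\ge1-\alpha/2$.*

*(ii) For some distribution with $\mathbb P[Y=f(X)]\ge1-\alpha/2$, every valid method satisfies*

$$\mathbb P\Big[|\hat C(X_{n+1})|\ge\eta\binom{L}{\lfloor c_1r_n\rfloor}\Big]\ge1-\alpha-2\eta .$$

Part (ii) applies to sets of any shape. With polynomially many noisy labels, a singleton must in the worst case become a set of size $\exp(L^{1/2+o(1)})$. Singletons are recovered once $\log n$ is a large multiple of $L^{1/3}$.

## 5 Discussion

When the label has many independently contaminated parts, knowing the contamination mechanism is not enough to recover the efficiency of clean calibration. For subexponential samples, the worst-case loss is determined by the information that the channel transmits. This also affects how scarce clean labels should be used. In the hard cases of Theorem 3 there is no noise parameter left to estimate, yet about $1/\alpha$ clean labels, used directly for calibration, give exponentially smaller sets.

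Our results are theoretical, and their constants have not been optimized. Algorithm 1 may be expensive to evaluate for unstructured scores. It would be interesting to determine the optimal exponent when $n=e^{\lambda L}$ for fixed $\lambda>0$, which would connect our regime to the one in which inverting the contamination matrix works.

## References

1. V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World.* Springer, 2005.
2. M. Sesia, Y. X. R. Wang and X. Tong. Adaptive conformal classification with noisy labels. arXiv:2309.05092.
3. B.-S. Einbinder, S. Feldman, S. Bates, A. N. Angelopoulos, A. Gendler and Y. Romano. Label noise robustness of conformal prediction. arXiv:2209.14295.
4. J. Clarkson, W. Xu, M. Cucuringu, Y. Swan and G. Reinert. Split conformal prediction under data contamination. arXiv:2407.07700.
5. T. Bortolotti, Y. X. R. Wang, X. Tong, A. Menafoglio, S. Vantini and M. Sesia. Noise-adaptive conformal classification with marginal coverage. Preprint, 2025.
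6. C. Penso, J. Goldberger and E. Fetaya. Conformal prediction of classifiers with many classes based on noisy labels. arXiv:2501.12749.
7. M. Cauchois, S. Gupta, A. Ali and J. C. Duchi. Predictive inference with weak supervision. *J. Mach. Learn. Res.*, 2024.
8. A. H. C. Correia, F. V. Massoli, C. Louizos and A. Behboodi. An information theoretic perspective on conformal prediction. *NeurIPS*, 2024.
9. A. Behboodi, A. H. C. Correia, F. V. Massoli and C. Louizos. Fundamental bounds on efficiency-confidence trade-off for transductive conformal prediction. arXiv:2509.04631.
10. A. D. Wyner and J. Ziv. A theorem on the entropy of certain binary sequences and applications: Part I. *IEEE Trans. Inf. Theory*, 1973.
11. H. S. Witsenhausen and A. D. Wyner. A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inf. Theory*, 1975.
12. R. Ahlswede, P. Gács and J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete*, 1976.
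13. J. Liu, R. van Handel and S. Verdú. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*, 2020.
14. H. Tyagi and S. Watanabe. Strong converse using change of measure arguments. *IEEE Trans. Inf. Theory*, 2020.
15. A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
16. T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
17. P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.
18. S. Muroga. On the capacity of a discrete channel, I. *J. Phys. Soc. Japan*, 1953.
19. Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. arXiv:1702.05574.
20. A. De, R. O'Donnell and R. A. Servedio. Sharp bounds for population recovery. *Theory of Computing*, 2020.
21. R. Špalek. A dual polynomial for OR. Preprint, 2008.

## A1 Mathematical proofs

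### A1.1 Preliminaries

**Proof of Proposition 1.** Let $\mathcal K$ be the convex hull of the compact planar set $\{(I(p),H(p))\}$. Then $\Phi(R)$ is the largest second coordinate of a point of $\mathcal K$ whose first coordinate is at most $R$. Hence the maximum in (2) is attained, and by Carathéodory's theorem three components suffice. The function $\Phi$ is concave, nondecreasing and upper semicontinuous, so it is continuous on $[0,\infty)$.

The rows of $W$ are distinct, so $I(p)=0$ only for point masses, and $\Phi(0)=0$. Only the uniform distribution has entropy $\log q$, so $\Phi(R)=\log q$ exactly when $R\ge I_*$. Mixing the uniform distribution with a point mass gives the linear lower bound.

For erasures, $I(p)=\rho H(p)$, which gives the formula. For flips, $I(p)=\psi(H(p))$, where $\psi(u)=h(h^{-1}(u)*\epsilon)-h(\epsilon)$ and $h^{-1}$ takes values in $[0,1/2]$. The function $\psi$ is strictly increasing, and Mrs. Gerber's lemma [10] states that it is convex. Its inverse is therefore concave, and so equals $\Phi$ on $[0,I_*]$. ∎

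The remaining proofs share one concentration bound. Let $\Lambda$ be the largest of the numbers $|\log\nu(b)|$ and $|\log W(b\mid a)|$, the latter over positive entries of $W$. Set

$$v=16|\mathcal Z|e^{\Lambda},\qquad c_0=4+v/4 .$$

Call a random variable $F$ *admissible* if $|F|\le\Lambda+\log(1/Q(\xi))$ almost surely, where $\xi$ takes at most $|\mathcal Z|$ values and has mass function $Q$. Note that $q\le|\mathcal Z|$ by Assumption 1, and that $-F$ is admissible whenever $F$ is.

**Lemma A1.** *If $F$ is admissible, then $\log\mathbb E e^{\theta(F-\mathbb EF)}\le v\theta^2$ for $|\theta|\le1/4$. If $F_1,\dots,F_L$ are independent and admissible, and $0<\kappa\le L$, then*

$$\mathbb P\Big[\sum_j(F_j-\mathbb EF_j)\ge c_0\sqrt{\kappa L}\Big]\le e^{-\kappa}.$$

*Proof.* We have $\mathbb Ee^{|F|/2}\le e^{\Lambda/2}\sum_b\sqrt{Q(b)}\le(|\mathcal Z|e^\Lambda)^{1/2}$. By Jensen's inequality, $\bar F=F-\mathbb EF$ then satisfies $\mathbb Ee^{|\bar F|/2}\le|\mathcal Z|e^\Lambda$. The inequalities $e^x\le1+x+x^2e^{|x|}/2$ and $x^2\le32e^{|x|/4}$ give

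$$\mathbb Ee^{\theta\bar F}\le1+16\theta^2\,\mathbb Ee^{|\bar F|/2}\le e^{v\theta^2}.$$

The tail bound is Chernoff's inequality with $\theta=\frac14\sqrt{\kappa/L}$. ∎

### A1.2 Calibration under a known contamination model

**Proof of Theorem 1.** By exchangeability, $\mathbb P[\tilde Y_{n+1}\notin A(X_{n+1})]\le\alpha'$. Given the calibration data and $(X_{n+1},Y_{n+1})$, this event has probability $1-T(A(X_{n+1})\mid Y_{n+1})$. That is at least $1-\gamma$ whenever $Y_{n+1}\notin\hat C(X_{n+1})$. Therefore

$$(1-\gamma)\,\mathbb P[Y_{n+1}\notin\hat C(X_{n+1})]\le\alpha'=(1-\gamma)\alpha .\qquad∎$$

**Proof of Theorem 2.** Fix $y$ and let $Z\sim T(\cdot\mid y)$. The variables $\log\{W(Z_j\mid y_j)/\nu(Z_j)\}$ are independent and admissible, and they have mean zero by (3). Lemma A1 therefore gives $t\le c_0\sqrt{\kappa L}$. Summing the inequality in (4) over $z\in N(y)$ gives $\nu(N(y))\le e^t$.

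With probability at least $1-n\gamma$, we have $\tilde Y_i\in N(Y_i)$ for all $i\in[n]$. On this event $\tilde s(X_i,\tilde Y_i)\le s(X_i,Y_i)$ for all $i$, so $\hat\tau\le\tau^{\rm cl}_{\alpha'}$.

Suppose $|C^{\rm cl}_{\alpha'}(x)|\le e^{LR}$. If $\tau^{\rm cl}_{\alpha'}=\infty$, then $R\ge\log q\ge I_*$ and the claim is trivial. Otherwise,

$$A(x)\subseteq\bigcup_{y\in C^{\rm cl}_{\alpha'}(x)}N(y),\qquad\text{so}\qquad\nu(A(x))\le\exp\big(LR+c_0\sqrt{\kappa L}\big). \tag{A1}$$

Lemma A2 below completes the proof, with $c=2c_0+1$. ∎

**Lemma A2.** *Let $R\ge0$ and $0<\kappa\le L$, and suppose $A\subseteq\mathcal Z^L$ satisfies $\nu(A)\le e^{LR}$. Then $B=\{y:T(A\mid y)>e^{-\kappa}\}$ satisfies*

$$\log|B|\le L\,\Phi\big(R+(c_0+1)\sqrt{\kappa/L}\big)+\kappa .$$

*Proof.* Assume $B\neq\emptyset$. Let $Y$ be uniform on $B$. Given $Y$, draw $Z$ from $T(\cdot\mid Y)$ conditioned on $A$. Call this joint law $P$, and let $P^0$ be the joint law without the conditioning. In this proof, subscripts denote coordinates. Put $U_j=(Y_{<j},Z_{<j})$.

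Revealing the coordinates in the order $Y_1,Z_1,Y_2,Z_2,\dots$, the chain rule gives

$$\kappa\ge{\rm KL}(P\|P^0)=\Big[\log|B|-\sum_jH(Y_j\mid U_j)\Big]+\sum_j\mathbb E\,{\rm KL}\big(P_{Z_j\mid U_j,Y_j}\,\|\,W(\cdot\mid Y_j)\big).$$

The bracket is nonnegative, because $\log|B|=\sum_jH(Y_j\mid Y_{<j})$. Both terms are therefore at most $\kappa$.

Define the random distributions $p_j=P_{Y_j\mid U_j}$, $Q_j=p_jW$ and $Q'_j=P_{Z_j\mid U_j}$, and put $d_j={\rm KL}(Q_j'\|Q_j)$. By joint convexity of relative entropy, we obtain

$$\log|B|\le\sum_j\mathbb EH(p_j)+\kappa,\qquad\sum_j\mathbb Ed_j\le\kappa. \tag{A2}$$

It remains to bound $\sum_j\mathbb EI(p_j)$. Let $f_j=\log(\nu/Q_j)$, and write $Qf$ for the mean of $f$ under $Q$. Since $Z\in A$, Jensen's inequality and $H(Z)\ge\sum_jH(Z_j\mid U_j)$ give

$$LR\ge\log\nu(A)\ge H(Z)+\mathbb E\log\nu(Z)\ge\sum_j\mathbb E\big[Q_j'f_j-d_j\big].$$

By (3), $Q_jf_j=I(p_j)$. Moreover, $f_j$ is admissible under $Q_j$. Apply the variational inequality $Q'g\le{\rm KL}(Q'\|Q)+\log Qe^g$ to $g=-\theta(f_j-I(p_j))$, with $\theta=\frac14\sqrt{\kappa/L}$. Lemma A1 yields

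$$Q_j'f_j\ge I(p_j)-d_j/\theta-v\theta .$$

Consequently,

$$\sum_j\mathbb EI(p_j)\le LR+\kappa+\kappa/\theta+v\theta L\le LR+(c_0+1)\sqrt{\kappa L}.$$

Averaging over a uniform index $j$ and over $U_j$ is a finite mixture as in (2). Hence $\sum_j\mathbb EH(p_j)\le L\Phi(R+(c_0+1)\sqrt{\kappa/L})$, and (A2) completes the proof. ∎

### A1.3 The lower bound

**Proof of Theorem 3.** We first record a comparison between two label distributions $\pi$ and $\pi'$, both independent of $X$ and with the same feature distribution. Under $\pi'$, validity means that $\pi'(\hat C)$ has mean at least $1-\alpha$. This statistic lies in $[0,1]$, and the two laws of the observed data differ by at most $n\,{\rm TV}(\pi T,\pi'T)$ in total variation. Thus

$$\mathbb E_\pi\big[\pi'(\hat C)\big]\ge1-\alpha-n\,{\rm TV}(\pi T,\pi'T). \tag{A3}$$

Take $c=c_0+2+3\log q$. Choose a three-component maximizer $(w_k,p_k)$ in the definition of $\Phi(R')$. Let $\pi'$ be the product distribution with $\lfloor w_kL\rfloor$ factors equal to $p_k$, and point masses as the remaining factors. If $R'\ge I_*$, take $\pi'$ uniform instead. In either case, its factors $\pi_j'$ satisfy

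$$\sum_jI(\pi'_j)\le LR',\qquad H(\pi')\ge L\Phi(R')-3\log q .$$

Lemma A3 below provides $\pi$, supported on at most $e^{LR}$ labels, with ${\rm TV}(\pi T,\pi'T)\le2e^{-\kappa}$. By (A3),

$$\mathbb E_\pi[\pi'(\hat C)]\ge1-\alpha-2ne^{-\kappa}.$$

When $\pi'$ is uniform, this proves the claim about $\mathbb E|\hat C|$.

In general, apply Lemma A1 to the logarithms of the factors of $\pi'$. It shows that the labels with $\pi'(y)>\exp(-H(\pi')+c_0\sqrt{\kappa L})$ have total $\pi'$-mass at most $e^{-\kappa}$. Any set $C$ with $\log|C|<H(\pi')-(c_0+1)\sqrt{\kappa L}$ therefore has

$$\pi'(C)\le e^{-\kappa}+e^{-\sqrt{\kappa L}}\le2e^{-\kappa}.$$

It follows that

$$\mathbb P_\pi\big[\log|\hat C|\ge H(\pi')-(c_0+1)\sqrt{\kappa L}\big]\ge1-\alpha-(2n+2)e^{-\kappa}\ge1-\alpha-\eta .$$

Since $\kappa L\ge1$, this threshold is at least $L\Phi(R')-c\sqrt{\kappa L}$. ∎

**Lemma A3.** *Let $0<\kappa\le L$, and let $\pi'$ be a product distribution with $\sum_jI(\pi'_j)\le LR-(c_0+2)\sqrt{\kappa L}$. Then some $\pi$ supported on at most $e^{LR}$ labels has ${\rm TV}(\pi T,\pi'T)\le2e^{-\kappa}$.*

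*Proof.* Let $\pi$ be the empirical distribution of $J=\lfloor e^{LR}\rfloor\ge e^{LR}/2$ independent draws from $\pi'$. Put $Q=\pi'T$ and $a=LR-2\sqrt{\kappa L}$. Write $T=T_1+T_2$, where $T_1$ keeps the entries with $T(z\mid y)\le e^aQ(z)$ and $T_2$ keeps the rest.

If $Y\sim\pi'$ and $Z\sim T(\cdot\mid Y)$, then $\log\{T(Z\mid Y)/Q(Z)\}$ is a sum of independent admissible variables with total mean $\sum_jI(\pi'_j)$. By Lemma A1, $\pi'T_2$ has mass at most $e^{-\kappa}$. Hence $\mathbb E\|\pi T_2-\pi'T_2\|_1\le2e^{-\kappa}$.

For each $z$, the variable $(\pi T_1)(z)$ has mean $(\pi'T_1)(z)$ and variance at most $e^aQ(z)^2/J$. Summing standard deviations gives

$$\mathbb E\|\pi T_1-\pi'T_1\|_1\le\sqrt{e^a/J}\le\sqrt2\,e^{-\kappa}.$$

Thus $\mathbb E\,{\rm TV}(\pi T,Q)\le2e^{-\kappa}$, and some realization of $\pi$ satisfies the bound. ∎

### A1.4 Calibration under a bounded contamination model

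**Proof of Theorem 4.** (i) The output contains $\{y:T_\epsilon(A(x)\mid y)>\gamma\}$ for the true $\epsilon$, so Theorem 1 gives validity.

By Hoeffding's inequality, $T_\epsilon(N(y)\mid y)\ge1-\gamma$. The entropy bound on the volume of a Hamming ball gives $\log|N(y)|\le Lh(\epsilon_1)+o(L)$. As before, the case $\tau^{\rm cl}_{\alpha'}=\infty$ is trivial. Otherwise, outside an event of probability at most $1/n$, the inclusion in (A1) holds and

$$\log|A(x)|\le L(R+h(\epsilon_1))+o(L).$$

Consider the grid of points $\epsilon_0+i/L$ in $[\epsilon_0,\epsilon_1]$, which has at most $L$ elements. If $\epsilon'$ is the largest grid point not exceeding $\epsilon$, then

$$T_\epsilon(z\mid y)\le(\epsilon/\epsilon')^L\,T_{\epsilon'}(z\mid y)\le e^{1/\epsilon_0}\,T_{\epsilon'}(z\mid y).$$

Hence $\hat C(x)$ is contained in the union, over the grid, of the sets $B_{\epsilon'}=\{y:T_{\epsilon'}(A(x)\mid y)>\gamma e^{-1/\epsilon_0}\}$.

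For these channels, $\nu(b)=e^{-h(\epsilon')}$ and $\Lambda\le\log(1/\epsilon_0)$, so Lemma A2 applies with a common constant. It gives

$$\log|B_{\epsilon'}|\le L\,\Phi_{\epsilon'}(u_L-h(\epsilon'))+o(L),\qquad u_L=R+h(\epsilon_1)+o(1),$$

where neither error term depends on $\epsilon'$. Put $w=h^{-1}(\min\{u_L,\log2\})$. By Proposition 1,

$$\Phi_{\epsilon'}(u_L-h(\epsilon'))=h\Big(\frac{w-\epsilon'}{1-2\epsilon'}\Big).$$

This is nonincreasing in $\epsilon'$ because $w\le1/2$, so it is largest at $\epsilon_0$. Summing the sizes over the grid and using the continuity of $\Phi_{\epsilon_0}$ proves (i).

(ii) Put $\kappa=\log(4n^2)$ and $R'=R-(c_0+2)\sqrt{\kappa/L}$, with $c_0$ computed for the flip rate $\epsilon_1$. For large $L$, choose $p_0,p_1\in[0,1/2]$ with

$$h(p_1*\epsilon_1)=\min\{R'+h(\epsilon_1),\log2\},\qquad p_0*\epsilon_0=p_1*\epsilon_1 .$$

Then $h(p_0)=\Psi(R')$. Let $\pi'={\rm Bernoulli}(p_0)^{\otimes L}$, so that $\pi'T_{\epsilon_0}={\rm Bernoulli}(p_1)^{\otimes L}T_{\epsilon_1}$. Lemma A3, applied to ${\rm Bernoulli}(p_1)^{\otimes L}$ and $T_{\epsilon_1}$, gives $\pi$ supported on at most $e^{LR}$ labels with

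$${\rm TV}(\pi T_{\epsilon_1},\pi'T_{\epsilon_0})\le2e^{-\kappa}.$$

The method is valid under $(\pi',\epsilon_0)$, so (A3) holds with this distance. The last part of the proof of Theorem 3 then gives $\log|\hat C|\ge L\Psi(R')-o(L)$ with probability at least $1-\alpha-1/n$. Finally, $\Psi(R')\to\Psi(R)$. ∎

### A1.5 Special classifiers

**Proof of Proposition 2.** By Assumption 1, there are functions $\tilde s_j$ with $\sum_bW(b\mid a)\tilde s_j(x,b)=s_j(x,a)$ and $|\tilde s_j|\le w$, where $w$ depends only on $W$. Take $\tilde s(x,z)=\sum_j\tilde s_j(x,z_j)$ and $\delta=w\sqrt{2L\log(1/\gamma)}$. Validity follows from Theorem 1.

For $Z\sim T(\cdot\mid y)$, Hoeffding's inequality shows that each of the events $\pm\{\tilde s(x,Z)-s(x,y)\}\ge\delta$ has probability at most $\gamma$. The upper tail gives $\hat\tau\le\tau^{\rm cl}_{\alpha'}+\delta$ with probability at least $1-n\gamma$. The lower tail shows that every $y$ with $s(x,y)\ge\hat\tau+\delta$ is excluded. ∎

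In the two proofs below, $\sigma^2=\epsilon(1-\epsilon)/(1-2\epsilon)^2$.

**Proof of Theorem 5(i).** Let $m=\lfloor(\log n)/7\rfloor$. Choose $n_0$ so that $m\ge6$ and $64/(\alpha^2\sqrt n)\le\min\{\alpha,\eta\}$ for $n\ge n_0$. Put $\delta=1/(\sigma\sqrt{Lm})$. Choose $c_2$ so that $r:=c_2r_n$ is at least $32/(m^2\delta)=32\sigma\sqrt L/m^{3/2}$.

*A polynomial that detects large distances.* Consider

$$\varphi(x)=\frac{1-\cos(m\arccos x)}{m^2(1-x)}=\sum_{k<m}a_kx^k .$$

Since $\varphi(\cos\vartheta)=\sin^2(m\vartheta/2)/\{m^2\sin^2(\vartheta/2)\}$, we have $0\le\varphi\le1$ on $[0,1]$ and $\varphi(1)=1$. For $D\ge r$,

$$\varphi(e^{-\delta D})\le\frac{2}{m^2(1-e^{-\delta r})}\le\frac2{m^2}\Big(1+\frac1{\delta r}\Big)\le\frac18 .$$

By the three-term recursion, the absolute coefficients of the $m$-th Chebyshev polynomial sum to at most $3^{m-1}$. Each $m^2a_k$ is a partial sum of the coefficients of one minus that polynomial. Therefore $\sum_k|a_k|\le3^m$.

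*An unbiased estimate.* For one observation, let $D=d(Y,f(X))$. Define

$$\xi_j=\frac{\mathbb I[\tilde Y\text{ and }f(X)\text{ differ in coordinate }j]-\epsilon}{1-2\epsilon}.$$

Given $(X,Y)$, the $\xi_j$ are independent with variance $\sigma^2$. Exactly $D$ of them have mean one, and the others have mean zero. With $\lambda_k=1-e^{-k\delta}\le m\delta$, put

$$G_k=\prod_j(1-\lambda_k\xi_j),\qquad G=\sum_{k<m}a_kG_k .$$

Then $\mathbb E[G_k\mid X,Y]=e^{-k\delta D}$ and $\mathbb EG_k^2\le(1+\lambda_k^2\sigma^2)^L\le e^m$. Hence

$$\mathbb EG=\mathbb E\varphi(e^{-\delta D}),\qquad\mathbb EG^2\le(9e)^m\le\sqrt n .$$

By Chebyshev's inequality, the calibration average $\bar G$ satisfies

$$\mathbb P\big[|\bar G-\mathbb EG|\ge\alpha/8\big]\le\frac{64}{\alpha^2\sqrt n}\le\min\{\alpha,\eta\}.$$

*The method.* Output $\{y:d(y,f(x))<r\}$ if $\bar G\ge1-3\alpha/4$, and all labels otherwise.

If $\mathbb P[D\ge r]\le\alpha$, coverage holds because the output always contains the ball. If $\mathbb P[D\ge r]>\alpha$, then $\mathbb EG\le1-7\alpha/8$, so all labels are returned with probability at least $1-\alpha$. The method is thus valid. Finally, if $\mathbb P[D=0]\ge1-\alpha/2$, then $\mathbb EG\ge1-\alpha/2$, and the ball is returned with probability at least $1-\eta$. ∎

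**Proof of Theorem 5(ii).** Adding $f(x)$ modulo two to the labels and the output preserves validity and size, so assume $f\equiv0$. Let $m=\lceil\log_2(n/\eta)\rceil$ and $g=1+\lceil8/\alpha\rceil$. Choose $c_1$ so that, for all $n\ge2$,

$$r:=\lfloor c_1r_n\rfloor\le\frac{\min\{\sigma,1\}\sqrt L}{4gm^{3/2}} .$$

If $r=0$, take $Y\equiv0$, and the claim follows from validity. Otherwise $m\le L$, and $\bar D:=gm^2r$ satisfies

$$\bar D\le L/4,\qquad\bar D^2\le\sigma^2Lm/16. \tag{A4}$$

*Two distributions with equal moments.* On the $m+2$ nodes $0,1,g,4g,\dots,m^2g$, define $\omega(u)=\prod_{u'\ne u}(u-u')^{-1}$. These are the weights of a divided difference. They alternate in sign and annihilate all polynomials of degree at most $m$.

Let $\mu$ be the normalization of $|\omega|$ on the nodes where $\omega$ has the sign of $\omega(0)$. Let $\mu'$ be its normalization on the remaining nodes. Then $\mu$ and $\mu'$ have the same first $m$ moments, and $\mu(1)=\mu'(0)=0$.

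Using $\prod_{j\in[m]\setminus\{i\}}|i^2-j^2|=(m-i)!\,(m+i)!/(2i^2)$, we find

$$\frac{|\omega(gi^2)|}{|\omega(0)|}=\frac{2\,(m!)^2}{(gi^2-1)(m-i)!\,(m+i)!}\le\frac{2}{(g-1)i^2}.$$

Summing over $i$ gives $\mu(0)\ge1-4/(g-1)\ge1-\alpha/2$.

Let $\pi$ be the law of a uniformly random vector of Hamming weight $ru$, with $u\sim\mu$. Define $\pi'$ in the same way from $\mu'$. Then $\pi(0)\ge1-\alpha/2$. Under $\pi'$ all weights lie in $[r,L/4]$, so every atom of $\pi'$ is at most $1/\binom Lr$.

*The noisy laws are close.* Let $Q_0=T(\cdot\mid0)$ and $\chi_j(z)=(z_j-\epsilon)/\sqrt{\epsilon(1-\epsilon)}$. The products $\prod_{j\in S}\chi_j$, for $S\subseteq[L]$, are orthonormal in $L^2(Q_0)$, and

$$\frac{T(z\mid y)}{Q_0(z)}=\prod_{j:\,y_j=1}\Big(1+\frac{\chi_j(z)}{\sigma}\Big).$$

A uniform vector of weight $d$ equals one on a given set of $k$ coordinates with probability $\binom dk/\binom Lk$. The Cauchy–Schwarz inequality and Parseval's identity therefore give

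$$\|\pi T-\pi'T\|_1^2\le\sum_{k=0}^L\sigma^{-2k}\binom Lk^{-1}\Big[\sum_u(\mu-\mu')(u)\binom{ru}{k}\Big]^2 .$$

The terms with $k\le m$ vanish because the moments agree. For $k>m$, (A4) bounds the $k$-th term by

$$\sigma^{-2k}\binom{\bar D}{k}^2\binom Lk^{-1}\le\Big(\frac{e\bar D^2}{\sigma^2Lk}\Big)^k\le4^{-k}.$$

Hence ${\rm TV}(\pi T,\pi'T)\le2^{-m}\le\eta/n$.

*Conclusion.* Let $Y\sim\pi$ independently of $X$. By (A3), $\mathbb E_\pi[\pi'(\hat C)]\ge1-\alpha-\eta$. The bound on the atoms of $\pi'$ gives

$$\pi'(\hat C)\le\eta+\mathbb I\Big[|\hat C|\ge\eta\binom Lr\Big].$$

Taking expectations completes the proof. ∎
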